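# The critical integrability of bootstrap weights in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a separable Hilbert space the wild bootstrap of the mean only requires multipliers with finite variance, while in a general Banach space it requires the Lorentz condition $L_{2,1}$. The aim is to determine what is required in between. A geometric index $\pi(\mathcal B)\in[1,2]$ is attached to every separable Banach space $\mathcal B$. Let $1\le r\le2$. If $r<\pi(\mathcal B)$, multipliers in $L_{2,r}$ give consistency in probability for all data satisfying the central limit theorem. If $r>\pi(\mathcal B)$, some multiplier in $L_{2,r}$ fails, even for square-integrable data. The case $r=\pi(\mathcal B)$ is not decided by the index. Exact conditions are obtained for the class of spaces of type $p$: they are $L_{2,p}$ for $p<2$, and an entropy condition, strictly stronger than finite variance, for $p=2$. This identifies the admissible multipliers in the mixed-norm and Besov spaces with exponents in $[1,\infty)$. The sufficient conditions extend to exchangeable weights, and a functional regression model serves as an illustration.

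*Keywords:* Bootstrap methods; Consistency; Multiplier central limit theorem; Type and cotype; Besov spaces; Functional regression models.

## 1. Introduction

Functional data are usually placed in a Hilbert space, but the norm of interest need not be Hilbertian. Besov norms measure smoothness, and mixed norms treat time and space differently. The bootstrap is the usual way of calibrating such norms, so it matters how much of the Hilbertian theory survives.

González-Rodríguez and Colubi (2017) obtained the consistency of many bootstrap methods in Hilbert spaces by embedding the space in $l^\infty(\mathcal F)$ and applying results for empirical processes (Giné and Zinn, 1990; Ledoux and Talagrand, 1988; Præstgaard and Wellner, 1993). Such a linkage also imports the hypotheses on the weights, and in particular the condition
$$\int_0^\infty P(|\xi|>t)^{1/2}\,dt<\infty. \tag{1}$$
The sufficiency of (1) for the multiplier central limit theorem (CLT) is due to Fernique and Pisier (see Giné and Zinn, 1984). Ledoux and Talagrand (1986) proved that it cannot be improved for all Banach spaces at once. At the other extreme, finite variance is enough in spaces of cotype 2, and in spaces satisfying Rosenthal's inequality with an exponent above 2, because the CLT is explicitly characterized there (Pisier and Zinn, 1978; Ledoux, 1985). Later work has treated converse theorems (Wellner, 2001), multiplier processes with slower rates (Han and Wellner, 2019) and finite-sample bounds (Maillard and Saumard, 2026). To the best of our knowledge, the dependence of the moment condition on the space has not been determined between the two extremes.

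The critical Lorentz exponent will be identified here for every separable Banach space. It is governed by a single obstruction: an array of vectors whose rows violate cotype 2 and whose random transversals violate type. Failure of type and failure of cotype do no harm unless they are nested in this order. For instance, finite variance suffices in $L_4(L_{3/2})$ but not in $L_{3/2}(L_4)$. The exact condition for the class of spaces of type 2 will also be found. Finite variance turns out to be insufficient there when the data are only assumed to satisfy the CLT.

Two ideas are borrowed. The submultiplicativity argument is modelled on Maurey and Pisier (1976), and $\ell_2(\ell_q)$ was used as a source of counterexamples for the CLT by Giné and Zinn (1983).

Section 2 states the results, and Section 3 applies them to a regression model with functional response. The proofs are gathered in Section 4. Section 5 indicates what remains open.

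## 2. Bootstrap approaches in separable Banach spaces

Let $\mathcal B$ be a real separable Banach space. For a centred $\mathcal B$-valued random element $X$ with i.i.d. copies $X_1,X_2,\dots$, put $S_t(X)=X_1+\dots+X_t$ and
$$f_t(X)=t^{-1/2}E\|S_t(X)\|,\qquad N(X)=\sup_{t\ge1}f_t(X).$$
Write $X\in\mathrm{CLT}(\mathcal B)$ if $t^{-1/2}S_t(X)$ converges weakly. The Gaussian limit is denoted by $Z_X$, and $G(X)=E\|Z_X\|$. Let $\mathcal S$ be the class of symmetric random elements with finitely many values. For $X\in\mathcal S$ one has $f_t(X)\to G(X)$, and hence $G(X)\le N(X)<\infty$.

The space has *type* $p$ if $E\|\sum Y_i\|^p\le C\sum E\|Y_i\|^p$ for independent centred $Y_i$. It has *cotype 2* if $(\sum\|x_j\|^2)^{1/2}\le CE\|\sum g_jx_j\|$ for all finite families of vectors, where the $g_j$ are i.i.d. standard normal.

A *scheme* is a sequence of exchangeable random vectors $a_n=(a_{n1},\dots,a_{nn})$, independent of the data, such that
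$$\sum_ia_{ni}=O_P(1),\qquad \sum_ia_{ni}^2\overset{P}{\to}1,\qquad \max_i|a_{ni}|\overset{P}{\to}0. \tag{2}$$
These are the usual conditions on the real line. The bootstrap statistic is
$$T_n^*=\sum_{i=1}^na_{ni}(X_i-\bar X_n).$$
The scheme is *consistent* for $X$ if the bounded Lipschitz distance between the law of $T_n^*$ given the data and the law of $Z_X$ tends to zero in probability. It *fails* if $T_n^*$ is not even bounded in probability.

A *multiplier* is a real random variable $\xi$ with mean 0 and variance 1. The wild bootstrap is the scheme $a_{ni}=\xi_i/\sqrt n$, with i.i.d. copies $\xi_i$. Let $M(\mathcal B)$ be the set of multipliers whose wild bootstrap is consistent for every $X\in\mathrm{CLT}(\mathcal B)$.

For a real random variable $\xi$, a finite vector $a$ and $j\in\mathbb Z$, let
$$u_j(\xi)=4^jP(|\xi|>2^j),\qquad u_j(a)=4^j\,\#\{i:|a_i|>2^j\}.$$
In both cases define, for $1\le r\le2$,
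$$\|\cdot\|_{2,r}=\Big(\sum_ju_j^{r/2}\Big)^{1/r},\qquad \mathrm{Ent}(\cdot)=\sum_ju_j\log\Big(e+\frac1{u_j}\Big).$$
The first functional is equivalent to the complete norm of the Lorentz space $L_{2,r}$. Thus $L_{2,1}$ is given by (1), and $L_{2,2}=L_2$.

For $m\ge1$ and $\varepsilon>0$, let $\tau(m,\varepsilon)$ be the supremum of $E\|Y_1+\dots+Y_m\|$ over independent $Y_k\in\mathcal S$ with
$$N(Y_k)\le1,\qquad G(Y_k)\le\varepsilon. \tag{3}$$
Put $\tau(m)=\lim_{\varepsilon\downarrow0}\tau(m,\varepsilon)\le m$, and
$$\pi(\mathcal B)=\sup\{s\in[1,2]:\ \tau(m)\le m^{1/s}\text{ for some }m\ge2\}.$$
To see the geometry, let $Y_k$ be uniform on $\pm x_{k1},\dots,\pm x_{kD}$. Then $G(Y_k)=D^{-1/2}E\|\sum_jg_jx_{kj}\|$. If the vectors have norms of order one, (3) says that each row of the array violates cotype 2. The quantity $\tau$ measures how large a signed random transversal can be.

**Theorem 1.** *Let $\mathcal B$ be any separable Banach space and $1\le r\le2$.*

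(a) *If $r<\pi(\mathcal B)$, every scheme with $\|a_n\|_{2,r}=O_P(1)$ is consistent for every $X\in\mathrm{CLT}(\mathcal B)$. In particular, every multiplier in $L_{2,r}$ belongs to $M(\mathcal B)$.*

(b) *If $r>\pi(\mathcal B)$, there are a multiplier $\xi\in L_{2,r}$ and $X\in\mathrm{CLT}(\mathcal B)$, with $E\|X\|^2<\infty$, for which the wild bootstrap fails.*

Consequently, (1) can be relaxed to some $L_{2,r}$ with $r>1$ if and only if $\tau(m)<m$ for a single $m$.

The next result decides the case of each individual multiplier. The space $\mathcal B$ is said to contain $\ell_p^n(\ell_q^n)$ *uniformly* if it contains isomorphic copies of all these spaces with bounded distortion.

**Theorem 2.** *Let $1\le p\le2$. Put $\Omega_p=\|\cdot\|_{2,p}$ if $p<2$, and $\Omega_2=\mathrm{Ent}$.*

(a) *If $\mathcal B$ has type $p$, every scheme with $\Omega_p(a_n)=O_P(1)$ is consistent for every $X\in\mathrm{CLT}(\mathcal B)$. In particular, every multiplier with $\Omega_p(\xi)<\infty$ belongs to $M(\mathcal B)$.*

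(b) *Suppose that $\mathcal B$ contains $\ell_p^n(\ell_q^n)$ uniformly for some $q\in(2,\infty)$. For every multiplier with $\Omega_p(\xi)=\infty$ there is $X\in\mathrm{CLT}(\mathcal B)$ for which the wild bootstrap fails. If $p<2$, $X$ can be chosen bounded.*

For $p<2$, part (a) is a short variation on the classical argument, and for $p=1$ the theorem recovers the results quoted in the introduction.

The entropy is finite if $E[\xi^2\log\log(3+|\xi|)]<\infty$. It is infinite for the finite-variance tail $P(|\xi|>t)\asymp t^{-2}(\log t)^{-1}(\log\log t)^{-2}$. For $p=2$ a counterexample in a space of type 2 must have $E\|X\|^2=\infty$, since otherwise $\xi X$ satisfies the CLT.

**Theorem 3.** *The following statements are equivalent:*

(i) *every multiplier belongs to $M(\mathcal B)$;*

(ii) *every scheme is consistent for every $X\in\mathrm{CLT}(\mathcal B)$;*

(iii) *there is $C$ such that $E\|\sum a_iX_i\|\le C\|a\|_2N(X)$ for all $X\in\mathcal S$ and all finite vectors $a$.*

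*They hold in spaces of cotype 2, in $L_p(L_q)$ with $2<p<\infty$ and $1\le q<\infty$, and in every separable Orlicz space whose Young function satisfies $\psi(2v)\le K\psi(v)$ for all $v\geq0$.*

The first two families of examples are essentially known from the Rosenthal theory cited above. Orlicz spaces may have neither type 2 nor cotype 2.

**Corollary 1.** *Let $1\le p,q<\infty$. Let $\mathcal B$ be $L_p([0,1];L_q[0,1])$, or the periodic Besov space $B^\alpha_{q,p}$ with integrability $q$ and fine index $p$. Then $M(\mathcal B)$ is as follows.*

| Exponents | Multipliers in $M(\mathcal B)$ |
|---|---|
| $p>2$ or $q\le2$ | all |
| $p=2<q$ | exactly those with $\mathrm{Ent}(\xi)<\infty$ |
| $p<2<q$ | exactly those in $L_{2,p}$ |

**Corollary 2.** *Let $1\le p<2$ and let $F$ be a separable Banach space. The statements of Theorem 3 hold in $L_p([0,1];F)$ if and only if $F$ has cotype 2. Otherwise $\pi(L_p([0,1];F))\le p$.*

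## 3. Illustration: a functional regression model

Bootstrap multipliers can be chosen, but regressors cannot. Consider i.i.d. observations from the model
$$Y=\beta_0+\beta\xi+X,\qquad\beta_0,\beta\in\mathcal B,$$
where the scalar regressor $\xi$ has mean 0 and variance 1 and is independent of the error $X\in\mathrm{CLT}(\mathcal B)$. Let $s_n^2=n^{-1}\sum(\xi_i-\bar\xi_n)^2$. The least squares estimator satisfies
$$\sqrt n(\hat\beta-\beta)=\frac1{s_n^2\sqrt n}\sum_i\xi_i(X_i-\bar X_n). \tag{4}$$
Let $\hat e_i$ be the residuals, let $\eta_i$ be independent random signs, and put
$$R_n^*=\frac1{s_n^2\sqrt n}\sum_i\eta_i(\xi_i-\bar\xi_n)\hat e_i.$$

**Corollary 3.** *If $\xi\in M(\mathcal B)$, then $\sqrt n(\hat\beta-\beta)\to Z_X$ weakly, and the conditional law of $R_n^*$ converges in probability to that of $Z_X$. If $\mathcal B$ is one of the spaces in Corollary 1 and $\xi\notin M(\mathcal B)$, there is an error $X\in\mathrm{CLT}(\mathcal B)$, bounded if $p<2$, for which $\hat\beta$ is not $\sqrt n$-consistent.*

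*Proof.* Up to the factor $s_n^2\to1$, (4) is the wild bootstrap statistic. This gives the first convergence and, by Theorem 2(b), the last assertion. It also shows that $\xi X\in\mathrm{CLT}(\mathcal B)$, with limit $Z_X$.

Since $\hat e_i=X_i-\bar X_n-(\hat\beta-\beta)(\xi_i-\bar\xi_n)$, the difference between $s_n^2R_n^*$ and $n^{-1/2}\sum\eta_i\xi_iX_i$ has three terms:
$$\frac{\bar\xi_n}{\sqrt n}\sum\eta_iX_i,\qquad \frac{\bar X_n}{\sqrt n}\sum\eta_i(\xi_i-\bar\xi_n),\qquad \sqrt n(\hat\beta-\beta)\,\frac1n\sum\eta_i(\xi_i-\bar\xi_n)^2.$$
Each is $o_P(1)$ by the law of large numbers. Theorem 2(a) with $p=1$, applied to the data $\xi_iX_i$ and the multipliers $\eta_i$, finishes the proof. ∎

Thus a bounded error satisfying the CLT and a regressor with finite variance do not guarantee the parametric rate, even in a uniformly convex Besov space.

## 4. Supporting results and proofs

Constants $C,c>0$ may depend on the space and on fixed exponents, but not on random elements, weights or sample sizes. The following facts can be found in Ledoux and Talagrand (1991, Chapters 2, 4, 6 and 10). In the first three, the $Y_i$ are independent and symmetric.

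**(F1) Contraction.** $E\|\sum c_iY_i\|\le E\|\sum Y_i\|$ if $|c_i|\le1$, where each $c_i$ is a constant or an even function of $Y_i$. By Jensen's inequality it follows that $E\|\sum\theta_iY_i\|\ge\frac12E\|\sum Y_i\|$ for indicators $\theta_i$ that are independent of the $Y_i$ and have $E\theta_i\ge\frac12$.

**(F2) Lévy.** $P(\max\|Y_i\|>v)\le2P(\|\sum Y_i\|>v)$.

**(F3) Hoffmann-Jørgensen.** $E\|\sum Y_i\|^s\le C_s\{(E\|\sum Y_i\|)^s+E\max\|Y_i\|^s\}$ for $s\ge1$.

**(F4) Pisier's criterion.** $X\in\mathrm{CLT}(\mathcal B)$ if and only if $X$ can be approximated in the norm $N$ by centred elements with finitely many values. These can be taken to be functions of $X$.

### 4.1. From inequalities to bootstrap statements

The lemmas of this subsection are of a standard kind.

**Lemma 1.** *Let $X$ be symmetric. Then $t^{-1/2}S_t(X)$ is bounded in probability if and only if $N(X)<\infty$. In that case, for all $t$ and $w>0$,*
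$$P(\|S_t(X)\|>w\sqrt t)\le32N(X)^2/w^2. \tag{5}$$
*In particular, $(E\|S_t(X)\|^p)^{1/p}\le C_p\sqrt t\,N(X)$ for $p<2$.*

*Proof.* Suppose that $P(\|S_t\|>v\sqrt t)\le1/4$ for all $t$. Write $S_{kt}$ as a sum of $k$ copies of $S_t$. By (F2),
$$\{1-P(\|S_t\|>v\sqrt{kt})\}^k\ge1/2,$$
so $P(\|S_t\|>v\sqrt{kt})\le1/k$. Hence $P(\|S_t\|>w\sqrt t)\le2v^2/w^2$ for all $w$, and $N(X)<\infty$. Conversely, if $N(X)<\infty$, Markov's inequality allows $v=4N(X)$. ∎

**Lemma 2.** *Suppose that $E\|\sum a_iX_i\|\le\Phi(a)N(X)$ for all $X\in\mathcal S$ and all finite vectors $a$. Then every scheme with $\Phi(a_n)=O_P(1)$ is consistent for every $X\in\mathrm{CLT}(\mathcal B)$.*

*Proof.* Symmetrization and (F4) extend the inequality to $\mathrm{CLT}(\mathcal B)$, with $4\Phi$ in place of $\Phi$. Given $\delta>0$, choose $X'$ as in (F4) with $N(X-X')\le\delta$. Conditioning on the weights gives, for every $K$,
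$$P\Big(\Big\|\sum a_{ni}(X_i-X_i')\Big\|>\sqrt\delta\Big)\le P(\Phi(a_n)>K)+4K\sqrt\delta.$$
The terms involving sample means are $o_P(1)$ by (2). The bounded Lipschitz distance between the laws of $Z_X$ and $Z_{X'}$ is at most $\delta$. It is therefore enough to treat $X'$.

Permute the weights at random, and condition on the data and on the unordered weights. Each linear functional of $T_n^*$ becomes a linear permutation statistic. Its scores are bounded and have a convergent empirical variance. Its centred coefficients have maximum tending to 0 and sum of squares tending to 1. Such statistics are asymptotically normal with that variance (Hájek, 1961). Apply this along subsequences on which the conditions hold almost surely. Since $X'$ is finite-dimensional, the Cramér–Wold device concludes the proof. ∎

The wild bootstrap satisfies (2). If $2^L\le\sqrt n<2^{L+1}$, its weights also satisfy $Eu_j(a_n)\le4u_{j+L}(\xi)$. The functions $u^{r/2}$ and $u\log(e+1/u)$ are increasing and concave, so
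$$E\|a_n\|_{2,r}\le2\|\xi\|_{2,r},\qquad E\,\mathrm{Ent}(a_n)\le4\,\mathrm{Ent}(\xi).$$
This justifies the "in particular" clauses of Theorems 1 and 2.

**Lemma 3.** *Let $[X]$ denote one of $N(X)$, $N(X)+(E\|X\|^2)^{1/2}$ and $N(X)+\operatorname{ess\,sup}\|X\|$.*

(a) *Let $\xi$ be a multiplier with $\sup\{N(\xi X):X\in\mathcal S,\ [X]\le1\}=\infty$. Then its wild bootstrap fails for some $X\in\mathrm{CLT}(\mathcal B)$ with $[X]<\infty$.*

(b) *Suppose that $E\|\sum a_iX_i\|/(\|a\|_{2,r}[X])$ is unbounded over $X\in\mathcal S$ and finite vectors $a$. Then the conclusion of* (a) *holds for some multiplier $\xi\in L_{2,r}$.*

*Proof.* (a) Take independent $X^{(l)}\in\mathcal S$ with $[X^{(l)}]\le1$ and $N(\xi X^{(l)})\ge4^l$, and put $X=\sum_{l\ge1}2^{-l}X^{(l)}$. Then $[X]\le1$, and $X\in\mathrm{CLT}(\mathcal B)$ by (F4). Jensen's inequality gives $N(\xi X)\ge2^{-l}N(\xi X^{(l)})$ for all $l$, so $N(\xi X)=\infty$. By Lemma 1, $n^{-1/2}\sum\xi_iX_i$ is not bounded in probability. It differs from $T_n^*$ by $o_P(1)$.

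(b) Pad $a$ with zeros to a length $n=4^L$. Put $\xi=\sqrt n\,\eta a_I$, with $\eta$ a random sign and $I$ an independent uniform index. Then $\|\xi\|_{2,r}=\|a\|_{2,r}$. In a sample of size $n$, each index occurs with probability at least $1/2$. Keeping only first occurrences, (F1) gives
$$N(\xi X)\ge\tfrac12E\Big\|\sum a_iX_i\Big\|.$$
Hence there are independent symmetric $\xi^{(l)}$ with $\|\xi^{(l)}\|_{2,r}\le1$ and $X^{(l)}\in\mathcal S$ with $[X^{(l)}]\le1$ such that $N(\xi^{(l)}X^{(l)})\ge8^l$. The variable $\xi=\sum2^{-l}\xi^{(l)}$ belongs to $L_{2,r}$, and $N(\xi X^{(l)})\ge4^l$ by Jensen's inequality. Normalize $\xi$ and apply (a). ∎

### 4.2. The critical exponent

**Lemma 4.**

(a) *If independent $Y_1,\dots,Y_m\in\mathcal S$ satisfy (3), then $N(\sum Y_k)\le\tau(m,\varepsilon)$.*

(b) *$\tau$ is nondecreasing, and $\tau(md)\le\tau(m)\tau(d)$.*

(c) *If $p=\pi(\mathcal B)<2$, then $m^{1/p}\le\tau(m)\le C_\kappa m^{1/p+\kappa}$ for all $m\ge2$ and $\kappa>0$.*

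*Proof.* (a) The elements $t^{-1/2}S_t(Y_k)$ again satisfy (3).

(b) Monotonicity is clear. Let $A>\tau(d)$, and split $md$ elements satisfying (3) into $m$ groups of size $d$. For small $\varepsilon$, each group sum has $N\le A$ by (a), and $G\le d\varepsilon$. Thus $\tau(md,\varepsilon)\le A\tau(m,d\varepsilon/A)$. Let $\varepsilon\downarrow0$ and $A\downarrow\tau(d)$.

(c) If $\tau(m)<m^{1/p}$, then $\tau(m)\le m^{1/s}$ for some $s\in(p,2]$, contrary to the definition of $p$. For the upper bound, choose $s$ and $m_0\ge2$ with $1/s\le1/p+\kappa$ and $\tau(m_0)\le m_0^{1/s}$. Then (b) gives $\tau(m)\le(m_0m)^{1/s}$. ∎

**Proof of Theorem 1(a).** There are $s\in(r,2]$, $m\ge2$ and $\varepsilon\in(0,1]$ with $\tau(m,\varepsilon)\le m^{1/s}$. Fix $X\in\mathcal S$ with $N(X)\le1$.

Let $\beta(k)$ be the supremum of $N(Z_1+\dots+Z_k)$, where the $Z_j$ are independent and each is distributed as $t_j^{-1/2}S_{t_j}(X)$ for some $t_j$. The function $\beta$ is nondecreasing, and $\beta(1)\le1$. Whatever the sizes $t_j$, the sum has $k$ times the covariance of $X$. Therefore
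$$G(Z_1+\dots+Z_k)\le\sqrt k.$$
Split $mk$ terms into $m$ groups of size $k$. After division by $\max\{\beta(k),\sqrt k/\varepsilon\}$, the group sums satisfy (3). Lemma 4(a) gives
$$\beta(mk)\le m^{1/s}\max\{\beta(k),\sqrt k/\varepsilon\}.$$
Since $s\le2$, induction yields $\beta(m^l)\le m^{l/s}/\varepsilon$. Hence $\beta(k)\le Ck^{1/s}$.

For a vector $a$, let $t_j=\#\{i:2^j<|a_i|\le2^{j+1}\}$ and $c_j=2^{j+1}\sqrt{t_j}\le2u_j(a)^{1/2}$. By (F1),
$$E\Big\|\sum_ia_iX_i\Big\|\le E\Big\|\sum_{j:\,t_j>0}c_jZ_j\Big\|, \tag{6}$$
with independent $Z_j$ distributed as $t_j^{-1/2}S_{t_j}(X)$. The $k$th largest $c_j$ is at most $2\|a\|_{2,r}k^{-1/r}$. Group the terms whose ranks lie in $[2^l,2^{l+1})$ and use (F1) again. The right side of (6) is at most
$$2\|a\|_{2,r}\sum_{l\ge0}2^{-l/r}\beta(2^l)\le C\|a\|_{2,r},$$
because $s>r$. Lemma 2 applies. ∎

**Proof of Theorem 1(b).** Groups of elements satisfying (3) will be placed at widely separated sample sizes. An ordinary sum then sees at most one group, while a weighted sum sees all of them.

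Put $p=\pi(\mathcal B)<r$. Fix an integer $\nu\ge1$ with $\nu/p>(\nu+1)/2$, and $\kappa>0$ with $\nu\kappa<1/p-1/r$. For large $m$, let $d=m^\nu$ and $n=md$.

*Step 1: the building blocks.* Choose $\varepsilon\le1/n$ with $\tau(d,\varepsilon)\le\tau(d)+1$. By Lemma 4(c), there are independent $Y_1,\dots,Y_n\in\mathcal S$ satisfying (3) with $E\|\sum Y_k\|\ge n^{1/p}/2$.

Replace $Y_k$ by $Y_k1\{\|Y_k\|\le n\}$. By (F1), no $f_t$ increases, so (3) is preserved. By (5), each discarded part has expected norm at most $C/n$. Using (5) again, for large $m$,
$$E\Big\|\sum Y_k\Big\|\ge n^{1/p}/4,\qquad E\|Y_k\|^2\le C\log n. \tag{7}$$
Choose $b_0\ge1$ such that $f_b(Y_k)\le2\varepsilon$ for all $b\ge b_0$ and all $k$.

*Step 2: thinning.* For $\lambda\in(0,1)$, let $Y_k^\lambda=\lambda^{-1/2}\theta_kY_k$, with independent Bernoulli$(\lambda)$ variables $\theta_k$. The covariance is unchanged. If $B$ is binomial$(t,\lambda)$ and $f_0=0$, then
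$$f_t(Y_k^\lambda)=E\big[(B/\lambda t)^{1/2}f_B(Y_k)\big].$$
Since $f_b(Y_k)\le1$ and $\sqrt B\le B$, it follows that
$$f_t(Y_k^\lambda)\le\min\big\{1,\ \sqrt{\lambda t},\ 2\varepsilon+\sqrt{b_0/(\lambda t)}\big\}.$$
Thus the $Y_k^\lambda$ satisfy (3). Moreover, $f_t(Y_k^\lambda)\le3\varepsilon$ unless
$$\varepsilon^2<\lambda t<b_0/\varepsilon^2. \tag{8}$$

*Step 3: the data.* Choose an integer $K$ with $4^K>b_0/\varepsilon^4$, and put $\lambda_g=4^{-Kg}$ for $g=1,\dots,m$. Split $\{1,\dots,n\}$ into $m$ groups of size $d$, and let $g(k)$ be the group of $k$. Define
$$X=\sum_{k=1}^nY_k^{\lambda_{g(k)}}\in\mathcal S.$$
For each $t$, at most one $\lambda_g$ satisfies (8). Applying Lemma 4(a) to that group and the triangle inequality to the others gives
$$N(X)\le\tau(d,\varepsilon)+3n\varepsilon\le\tau(d)+4.$$
By independence, (7) and $\lambda_1\le n^{-2}$,
$$E\|X\|^2\le\sum_kE\|Y_k\|^2+\Big(\sum_k\lambda_{g(k)}^{1/2}E\|Y_k\|\Big)^2\le Cn\log n.$$
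Lemma 4(c) and the choice of $\nu$ now yield
$$N(X)+(E\|X\|^2)^{1/2}\le Cd^{1/p+\kappa}. \tag{9}$$

*Step 4: the weights.* Let $a$ consist of $m$ blocks, where block $g$ has $1/\lambda_g$ entries equal to $\lambda_g^{1/2}$. If $g$ is the largest block whose entries exceed $2^j$, then $u_j(a)\le2\cdot4^{j+Kg}$ and $j<-Kg$. Summing $m$ geometric series gives $\|a\|_{2,r}\le Cm^{1/r}$.

Expand $\sum_ia_iX_i$ into independent symmetric terms indexed by $(i,k)$. Retain only those for which $i$ lies in block $g(k)$. What remains is distributed as $\sum_kS_{B_k}(Y_k)$, with independent $B_k$ that are binomial$(1/\lambda_{g(k)},\lambda_{g(k)})$. As $P(B_k\ge1)\ge1/2$, (F1) and (7) give
$$E\Big\|\sum a_iX_i\Big\|\ge n^{1/p}/8=m^{1/p}d^{1/p}/8.$$
Together with (9), this shows that the ratio in Lemma 3(b), with $[X]=N(X)+(E\|X\|^2)^{1/2}$, is at least $c\,m^{1/p-1/r-\nu\kappa}$. This tends to infinity, and the lemma applies. ∎

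### 4.3. Spaces of type $p$

**Proof of Theorem 2(a).** Let $X\in\mathcal S$ with $N(X)\le1$. Start from (6), and write $V_j=c_jZ_j$ and $u_j=u_j(a)$. By (5),
$$P(\|V_j\|>w)\le128u_j/w^2.$$
If $p<2$, then $E\|V_j\|^p\le Cu_j^{p/2}$, and the type inequality gives $E\|\sum V_j\|\le C\|a\|_{2,p}$.

If $p=2$, integration of the tail gives
$$E\|V_j\|^21\{\|V_j\|\le1\}\le Cu_j\log(e+1/u_j),\qquad E\|V_j\|1\{\|V_j\|>1\}\le Cu_j.$$
Apply the type inequality to the truncated parts and the triangle inequality to the rest. This yields $E\|\sum V_j\|\le C\{1+\mathrm{Ent}(a)\}$. In both cases Lemma 2 applies. ∎

**Proof of Theorem 2(b).** By Lemma 3(a), it is enough to find elements of $\mathcal S$ in the spaces $\ell_p^n(\ell_q^n)$ with $[X]$ bounded and $N(\xi X)$ unbounded.

For an integer $J$, let $D=2^J$, and define $X=(X^1,\dots,X^J)\in\ell_p^J(\ell_q^D)$ by
$$X^j=2^j\theta_j\eta_je_{I_j}.$$
Here $\theta_j$ is Bernoulli$(4^{-j})$, $\eta_j$ is a random sign, $I_j$ is uniform on $\{1,\dots,D\}$, and all are independent.

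*Upper bound.* Put $\mu=t4^{-j}$. The triangle inequality gives $f_t(X^j)\le\mu^{1/2}$. Rosenthal's (1970) inequality states that
$$E\Big|\sum y_i\Big|^q\le C\Big\{\Big(\sum Ey_i^2\Big)^{q/2}+\sum E|y_i|^q\Big\}$$
for independent centred real $y_i$. Applied to each coordinate, it gives
$$f_t(X^j)\le C\big(D^{1/q-1/2}+\mu^{1/q-1/2}\big).$$
Use the first bound when $\mu\le1$ and the second when $\mu>1$. Summing over $j$ shows that $N(X)\le C$, uniformly in $J$.

*Lower bound.* Take $n=4^J$ and $V_j=n^{-1/2}\|\sum_{i\le n}\xi_iX_i^j\|_q$. Given the multipliers, the $V_j$ are independent. Denote conditional probability and expectation by $P'$ and $E'$, and let $n_k=\#\{i\le n:|\xi_i|>2^k\}$. For integers $k,l\ge0$ with $j=J-k-l\ge1$, (F2) gives
$$P'(V_j>2^{-l})\ge\tfrac12\{1-(1-4^{-j})^{n_k}\}\ge\tfrac14\min\{1,4^{k+l}n_k/n\}.$$
Also, $\min(1,v)^p\ge\frac12\sum_{l\ge0}2^{-lp}1\{v>2^{-l}\}$. Put $\Lambda_J=\sum_jE'\min(1,V_j)^p$. By the strong law of large numbers and Fatou's lemma, almost surely
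$$\liminf_{J\to\infty}\Lambda_J\ge\frac18\sum_{k\ge0}\sum_{l\ge0}2^{-lp}\min\{1,4^lu_k(\xi)\}. \tag{10}$$

Since $\xi$ has finite variance, $u=u_k(\xi)\le1$ for large $k$. Suppose $0<u\le1$. If $p<2$, the term with $4^lu\in[1,4)$ shows that the inner sum is at least $cu^{p/2}$. If $p=2$, every $l$ with $4^lu\le1$ contributes $u$, so the inner sum is at least $cu\log(e+1/u)$. The indices $k<0$ contribute a finite amount to $\Omega_p(\xi)$. Hence $\Omega_p(\xi)=\infty$ makes the right side of (10) infinite.

The conditional variance of $\sum_j\min(1,V_j)^p$ is at most $\Lambda_J$. By Chebyshev's inequality, $\sum_jV_j^p\to\infty$ in probability. Therefore $N(\xi X)\to\infty$.

*Boundedness for $p<2$.* The probabilities defining $X$ are rational. Thus $X$ is distributed as $x(U)$, with $U$ uniform on a finite cyclic group $\mathbb Z_Q$. With an independent sign $\eta$, define
$$X'=\eta\,Q^{-1/p}\big(x(s+U)\big)_{s\in\mathbb Z_Q}\in\ell_p^{QJ}(\ell_q^D).$$
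Then $\|X'\|^p=E\|X\|^p$ identically, and $E\|\sum a_iX_i'\|^p=E\|\sum a_iX_i\|^p$ for every $a$. Lemma 1 gives
$$\|X'\|+N(X')\le CN(X),\qquad N(\xi X)\le CN(\xi X').$$
So Lemma 3(a) applies with the essential supremum. ∎

### 4.4. Finite variance and the classical function spaces

**Proof of Theorem 3.** Lemma 2 gives (iii)⇒(ii), and (ii)⇒(i) is immediate. Lemma 3(b) with $r=2$ gives (i)⇒(iii). For the examples, let $X\in\mathcal S$ with $N(X)\le1$, and let $\|a\|_2=1$.

*Cotype 2.* If $Y\in\mathcal S$ takes the values $y_j$ with probabilities $p_j$, then $Z_Y$ is distributed as $\sum g_j\sqrt{p_j}\,y_j$. Cotype 2 gives $E\|Y\|\le CG(Y)$. Taking $Y=\sum a_iX_i$ yields
$$E\Big\|\sum a_iX_i\Big\|\le CG(X). \tag{11}$$

In the remaining cases put $Y_i=a_iX_i1\{\|a_iX_i\|\le1\}$. By (5),
$$\sum E\|a_iX_i-Y_i\|\le C,\qquad\sum E\|Y_i\|^s\le C_s\quad(s>2). \tag{12}$$
It is enough to bound $E\|\sum Y_i\|$.

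*The space $L_p(L_q)$, $p>2$.* Fix the outer variable $z$, and write $y_i=Y_i(z)\in L_q$ and $\gamma(z)=E\|Z_X(z)\|_q$. Let $s=\min(p,q)$ if $q>2$, and $s=p$ otherwise. Put $b(z)=(\sum E\|y_i\|_q^s)^{1/s}$. Then
$$E\Big\|\sum y_i\Big\|_q\le C\{\gamma(z)+b(z)\}.$$
For $q\le2$ this follows from (F1) and (11). For $q>2$, the terms with $\|y_i\|_q>b$ contribute at most $b$. The other terms satisfy $\sum E\|y_i\|_q^q1\{\|y_i\|_q\le b\}\le b^q$, and Rosenthal's inequality applies to them pointwise.

Now apply (F3) with exponent $p$ and integrate over $z$. Minkowski's inequality gives $\|\gamma\|_p\le G(X)$ and $\|b\|_p^s\le\sum E\|Y_i\|^s$. By (12), $E\|\sum Y_i\|^p\le C$.

*Orlicz spaces.* Write $I(f)=\int\psi(|f|)$. For the Luxemburg norm,
$$\|f\|\le1+I(f),\qquad I(f)\le1+K\|f\|^{\log_2K}.$$
Let $\sigma(z)=(EX(z)^2)^{1/2}=\sqrt{\pi/2}\,E|Z_X(z)|$. Then $\|\sigma\|\le CG(X)$, so $I(\sigma)\le C$.

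For independent centred real $y_i$ with $\sum Ey_i^2\le\sigma^2$, Burkholder (1973, Theorem 21.1) gives $E\psi(|\sum y_i|)\le C\{\psi(\sigma)+E\psi(\max|y_i|)\}$. Consequently,
$$EI\Big(\sum Y_i\Big)\le C\Big\{I(\sigma)+\sum_i\Delta_i\Big\},\qquad\Delta_i=E\int\big(\psi(|Y_i|)-\psi(\sigma)\big)_+. \tag{13}$$
Fix $i$ with $a_i\ne0$, and let $t=\lfloor a_i^{-2}\rfloor$. For $v\ge\sigma(z)$, Chebyshev's inequality gives $tP(|Y_i(z)|>v)\le1$. Then (F2) gives
$$tP(|Y_i(z)|>v)\le4P(|S_t(Y_i)(z)|>v).$$
Integrating with respect to $d\psi(v)$ and over $z$ yields $t\Delta_i\le4EI(S_t(Y_i))$.

The summands of $S_t(Y_i)$ have norm at most 1, and $E\|S_t(Y_i)\|\le|a_i|\sqrt t\le1$ by (F1). By (F3), $EI(S_t(Y_i))\le C$. Thus $\Delta_i\le Ca_i^2$, and (13) is bounded. ∎

**Proof of Corollary 1.** Wavelet expansions make $B^\alpha_{q,p}$ isomorphic to $(\bigoplus_j\ell_q^{2^j})_{\ell_p}$ (Meyer, 1992). Both spaces therefore embed in $L_p(L_q)$ and contain $\ell_p^n(\ell_q^n)$ uniformly. They have cotype 2 if $p,q\le2$, and type $p$ if $p\le2<q$. Theorem 3 gives the first row, and Theorem 2 gives the other two. ∎

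**Proof of Corollary 2.** If $F$ has cotype 2, so does $L_p([0,1];F)$.

Otherwise, for each $\varepsilon>0$ there are nonzero $x_j\in F$ with $\sum\|x_j\|^2=1$ and $E\|\sum g_jx_j\|\le\varepsilon$. Let $Y$ equal $\pm x_j/\|x_j\|$ with probability $\|x_j\|^2/2$ each. Then $G(Y)\le\varepsilon$ and $N(Y)\ge1$. For a suitable $t$, the element $Y'=S_t(Y)/(\sqrt t\,N(Y))$ satisfies (3) and has $E\|Y'\|\ge1/2$.

Place independent copies of $Y'$ on $m$ disjoint intervals, using isometric copies of $F$. Jensen's inequality gives $\tau(m)\ge m^{1/p}/2$ for all $m$. By Lemma 4(b), the index is at most $p$. Theorem 1(b) with $r=2$ completes the proof. ∎

## 5. Concluding remarks

A linkage through $l^\infty(\mathcal F)$ forgets the geometry of the original space, and the price in terms of weights has been quantified here. The index $\pi(\mathcal B)$ is not determined by type and cotype: $L_{3/2}(L_4)$ and $L_4(L_{3/2})$ share both, and their indices are $3/2$ and $2$.

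The index does not settle the endpoint $r=\pi(\mathcal B)$. Both $L_4$ and $L_2(L_4)$ have index 2, and finite variance suffices only in the first. For the endpoint $r=2$, Theorem 3(iii) is an exact finite-dimensional criterion, but a structural description of all the spaces satisfying it is not obtained. The positive results concern consistency in probability for independent, identically distributed data.
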